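# Min-Max Optimization without Gradients or Smoothness: A Tight $d^{3/2}$ Bound for Two-Sided Black Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2020) showed that smooth nonconvex–strongly-concave min-max problems in dimension $d$ can be solved to fixed accuracy with $O(d)$ queries. Their bound is the same whether gradients are hidden from the minimizing player only (a one-sided black box) or from both players (a two-sided black box). We determine how much of this survives when the loss is only Lipschitz and the goal is a Goldstein stationary point of the max-function. The one-sided query complexity remains $\Theta(d)$. The two-sided complexity becomes $\widetilde\Theta(d^{3/2})$, or $\widetilde\Theta(d_x+d_y\sqrt{d_x})$ for blocks of dimensions $d_x$ and $d_y$. If the inner problem is merely concave, it becomes $\widetilde\Theta(d^2)$. The lower bounds hold for all randomized algorithms with exact function values, on instances whose max-function is linear on the feasible set. The matching algorithm samples the inner variable instead of maximizing over it. It improves the previous bounds of $O(d^{9/2})$ and $O(d^{13/2})$.

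## 1 Introduction

Black-box attacks on learning systems lead to min-max problems whose loss can be evaluated but not differentiated. Liu et al. (2020) proposed the zeroth-order (ZO) method ZO-Min-Max for such problems. They proved the rate $O(1/T+1/b+d/q)$ for $T$ iterations with $b$ samples and $q$ random directions each. At fixed accuracy this amounts to $O(d)$ queries, in both the one-sided and the two-sided setting.

Their analysis assumes Lipschitz gradients. Their evasion attack, however, applies a hinge-type loss to ReLU networks, so it matters whether smoothness can be dropped. For minimization it can. Lin et al. (2022) found stationary points of Lipschitz functions with $O(d^{3/2})$ values, and Kornowski & Shamir (2024) reduced this to $O(d)$. We show that for min-max problems the answer depends on which gradients are hidden.

**Contribution.** ***(i)*** We prove that a two-sided black box requires $\widetilde\Omega(d^{3/2})$ queries at constant accuracy, even if gradients in $x$ are supplied for free. ***(ii)*** We give an algorithm that matches this bound up to logarithms, including its dependence on the strong concavity parameter $\gamma\ge0$. ***(iii)*** We show that a one-sided black box still needs only $O(d_x)$ queries when $\gamma>0$. Thus the linear bound of Liu et al. extends to Lipschitz losses in exactly one of their two settings.

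| Loss ($d_x=d_y=d$, fixed accuracy) | One-sided | Two-sided | Two-sided, Shi & Luo (2026) |
|---|---|---|---|
| Smooth, $\gamma>0$ (Liu et al., 2020) | $O(d)$ | $O(d)$ | |
| Lipschitz, $\gamma>0$ (this paper) | $\Theta(d)$ | $\widetilde\Theta(d^{3/2})$ | $O(d^{9/2})$ |
| Lipschitz, $\gamma=0$ (this paper) | $O(d^{3/2})$ | $\widetilde\Theta(d^{2})$ | $O(d^{13/2})$ |

## 2 Related Work

**Gradient-free min-max optimization.** For smooth losses, Wang et al. (2020) and Xu et al. (2021) also obtain bounds linear in $d_x+d_y$. For nonsmooth losses, Pougkakiotis & Kalogerias (2025) apply finite differences to inexact inner solutions. The closest work is that of Shi & Luo (2026). They find generalized Goldstein stationary points of the max-function with $O(d_x^{7/2}d_y)$ values when $\gamma>0$, and with $O(d_x^{11/2}d_y)$ values when $\gamma=0$. They bound the Lipschitz constants of the sampled losses in mean square. We bound them uniformly, as Liu et al. do.

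**Lower bounds for exact values.** Kerger (2026) and Zhang et al. (2026) prove near-optimal lower bounds for Lipschitz convex minimization. Dorn et al. (2026) treat smooth convex problems and convex-concave saddle problems, including mixed oracles. These bounds are at most linear in the dimension when the accuracy is fixed. Our inner problem uses the random support function of Zhang et al. Lemma 2 is a version of their posterior-mean estimate, for which we give a short proof. Hiding a random direction inside a slab of width $d^{-1/2}$ is a standard device; see, for example, Kornowski & Shamir (2022). Our construction uses the slab to force an inner solve of dimension-dependent accuracy.

**Algorithmic tools.** Our outer loop is a constrained form of the online-to-nonconvex conversion of Cutkosky et al. (2023), applied to a ball average as in Kornowski & Shamir (2024). Our inner loop is the proximal sampler of Lee et al. (2021). Gopi et al. (2022) showed that this sampler can run on a nearly dimension-free number of stochastic function values. The clipped Poisson acceptance rule is a Bernoulli factory of the kind used by Chen et al. (2026). We prove the variants that we need.

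## 3 Problem Setup

We consider

$$\min_{x\in\mathcal X}\Phi(x),\qquad \Phi(x):=\max_{y\in\mathcal Y}f(x,y),\qquad f(x,y)=\mathbb E_\xi f(x,y;\xi).\tag{1}$$

Here $\mathcal X\subseteq\mathbb R^{d_x}$ is closed and convex, and $\mathcal Y\subset\mathbb R^{d_y}$ is compact and convex with diameter at most $R$. The sets and all constants are known. Only queries are counted.

**A1:** For every $\xi$, the function $f(x,y;\xi)$ on $\mathbb R^{d_x}\times\mathcal Y$ is $\eta$-Lipschitz in $x$ and $\eta$-Lipschitz in $y$. For every $x$, the mean $f(x,\cdot)$ is $\gamma$-strongly concave on $\mathcal Y$, where $\gamma\ge0$.

This is the first assumption of Liu et al., with differentiability removed and $\gamma=0$ allowed. We do not make their second assumption, that gradients are Lipschitz. There are two oracles.

***(a) One-sided black box.*** A query returns $f(x,y;\xi)$ and a vector of norm at most $\eta$ whose mean over $\xi$ is a supergradient of $f(x,\cdot)$ at $y$.

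***(b) Two-sided black box.*** A query returns only $f(x,y;\xi)$.

Our algorithms use each sample $\xi$ in at most two queries. Our lower bounds use deterministic losses.

**Stationarity measure.** The Goldstein subdifferential $\partial_\delta\Phi(x)$ is the convex hull of the Clarke subgradients of $\Phi$ at points within distance $\delta$ of $x$. With $N_{\mathcal X}$ denoting the normal cone, let

$$\mathcal G_\delta(x):=\operatorname{dist}\big(0,\ \partial_\delta\Phi(x)+N_{\mathcal X}(x)\big).$$

If $\mathcal G_\delta(x)\le\epsilon$, then some $g\in\partial_\delta\Phi(x)$ satisfies $\|x-\operatorname{proj}_{\mathcal X}(x-\alpha g)\|\le\alpha\epsilon$ for every $\alpha>0$, since projections are nonexpansive. This is the criterion of Shi & Luo.

Liu et al. measure stationarity of the pair $(x,y)$. For smooth, strongly concave losses, that implies stationarity of $\Phi$ up to a dimension-free factor (Lin et al., 2020). Without smoothness it does not, as Remark 1 shows, so we work with $\Phi$ directly.

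## 4 A Hard Instance and a Matching Framework

**The hard instance.** Let $v$ be a unit vector, and let $B(r)$ be the centered ball of radius $r$. Put
$$\ell(x)=2\epsilon\,\langle v,\operatorname{proj}_{B(2\delta)}x\rangle .$$
Let $h$ be strongly concave with $\max_{\mathcal Y}h\ge4\nu>0$. Write $\operatorname{clip}_\nu$ for projection onto $[-\nu,\nu]$, and define

$$f(x,y)=h(y)+\ell(x)-\big[\,3\nu+\operatorname{clip}_\nu(\ell(x))-h(y)\,\big]_+ .\tag{2}$$

At the maximizer of $h$ the bracket vanishes, so $\Phi$ equals $\ell$ plus a constant. When $|\ell(x)|\le\nu$ and $h(y)\le2\nu$, the bracket cancels $\ell$ exactly. An algorithm that does not know $v$ can only make $|\ell(x)|$ about as large as $\epsilon\delta/\sqrt{d_x}$. It therefore learns nothing about $v$ until it has maximized $h$ to that accuracy.

**Randomized gradient estimator.** Let $U$ and $W$ be uniform on the unit ball and the unit sphere of $\mathbb R^{d_x}$. For a function $\varphi$ of $x$, write $\varphi_\mu(x)=\mathbb E\,\varphi(x+\mu U)$. With independent pairs $(W_i,\xi_i)$, we use the symmetric estimator of Shamir (2017), averaged over $d_x$ directions:

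$$\widehat\nabla_\mu f(x,y)=\sum_{i=1}^{d_x}\frac{f(x+\mu W_i,y;\xi_i)-f(x-\mu W_i,y;\xi_i)}{2\mu}\,W_i .\tag{3}$$

**Algorithmic framework.** Assume $\epsilon\le\eta$ and $\delta\le R$. Fix $y^\circ\in\mathcal Y$ and set

$$\rho=\frac\delta3,\qquad s=\frac{\epsilon\rho}{16\sqrt{d_x}},\qquad \tilde f(x,y)=f(x,y)-\frac{s}{2R^2}\|y-y^\circ\|^2,\qquad\tilde\gamma=\gamma+\frac s{R^2}.$$

Then $\tilde f$ is within $s/2$ of $f$. In $y$ it is $2\eta$-Lipschitz and $\tilde\gamma$-strongly concave.

The subroutine $\mathrm{Grad}(w)$ draws $x'=w+\rho U$, computes a point $\hat y$, and returns $\widehat\nabla_\mu f(x',\hat y)$. Only $\hat y$ and $\mu$ depend on the oracle.

- **Two-sided $y$-step.** Let $\tau=s/\big(d_y\log(4\eta R/s)\big)$, $\zeta=\epsilon/(64\eta)$ and $\mu=\zeta\tau/(2\eta)$. Using Lemma 4 below, sample $\hat y$ within total variation distance $\zeta$ of the Gibbs law $\pi_{x'}(dy)\propto e^{\tilde f(x',y)/\tau}dy$ on $\mathcal Y$.
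- **One-sided $y$-step.** Let $\mu=s/\eta$ and $L=\eta\sqrt{d_x}/\mu$. Run projected stochastic supergradient ascent on $\tilde f_\mu(x',\cdot)$ for enough steps that $\hat y$ has expected suboptimality at most $\omega=\epsilon^2/(256L)$.

**Algorithm 1.** Start from $x^{(1)}\in\mathcal X$. For $t=1,\dots,T$:

1. Set $S=\{u:\|u\|\le\rho,\ x^{(t)}+u\in\mathcal X\}$, $u_1=0$ and $z_0=x^{(t)}$.
2. For $j=1,\dots,J$, set $z_j=z_{j-1}+u_j/J$ and draw $w_j$ uniformly from the segment $[z_{j-1},z_j]$. Compute $g_j=\mathrm{Grad}(w_j)$ and $u_{j+1}=\operatorname{proj}_S\big(u_j-\rho g_j/(2\eta\sqrt J)\big)$.
3. Set $x^{(t+1)}=z_J$ and $\hat g=\frac1J\sum_jg_j$. Record the candidate $x^{(t)}+\hat u$, where $\hat u$ minimizes $\langle\hat g,u\rangle$ over $S$.

Return a uniformly random candidate $\hat x$.

**Why sample rather than maximize?** Finite differences of $\Phi$ need about $d_x$ inner solves per gradient. Differentiating $f$ at one approximate maximizer needs a single solve, but (2) shows that the result can be wrong. Smoothing in $x$ repairs this at inner accuracy of order $1/d_x$. That costs $O(d_x)$ supergradients, but about $d_xd_y$ values. A Gibbs sample instead gives an unbiased gradient of a soft maximum. Temperature $\tau\approx1/(d_y\sqrt{d_x})$ suffices, and for fixed $\gamma>0$ one sample costs about $1/\tau$ values.

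## 5 Query Complexity Analysis

All our bounds are expressed through

$$K(n):=\min\left\{\frac{\eta^2\sqrt n}{\gamma\,\delta\epsilon},\ \frac{\eta^2R^2\,n}{\delta^2\epsilon^2}\right\},$$

with the convention $1/0=\infty$. Tildes on $O$, $\Omega$ and $\Theta$ hide powers of $\log\big(2d_xd_y\eta R/(\delta\epsilon)\big)$.

**Lower bound.** We first record the two properties of the hard instance.

**Lemma 1 (Masking).** *Let $\epsilon\le\eta/2$. Let $h$ be $(\eta/2)$-Lipschitz and $\gamma$-strongly concave on $\mathcal Y$, with $\max_{\mathcal Y}h\ge4\nu$. Then (2) satisfies A1, and $\Phi=\ell+\max_{\mathcal Y}h$. Moreover, for any $h$, we have $f(x,y)=2h(y)-3\nu$ whenever $|\ell(x)|\le\nu$ and $h(y)\le2\nu$.*

**Proof:** See Appendix B.1. $\square$

The next lemma supplies an inner function on which the level $2\nu$ is hard to exceed.

**Lemma 2 (Hardness of maximization).** *Let $a_1,\dots,a_k$ be independent standard Gaussian vectors in $\mathbb R^{d_y}$, and let $H(y)=\min_i\langle a_i,y\rangle$. For any $N\ge1$ adaptive queries $y_1,\dots,y_N$ to the value of $H$, and any $\theta>0$,*

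$$\mathbb P\big(H(y_j)>\theta\|y_j\|\text{ for some }j\big)\le\frac{4N\log(2k)}{k^2\theta^2}.$$

**Proof:** See Appendix B.2. $\square$

**Theorem 1.** *Let $\gamma\ge0$, $\epsilon\le\eta/2$ and $d_x\ge40$. Take $\mathcal X=B(\delta/2)$ and $\mathcal Y=B(\min\{R/2,\eta/(4\gamma)\})$. Suppose a randomized algorithm makes at most $N$ queries and, for every deterministic loss satisfying A1, returns $\hat x\in\mathcal X$ with $\mathcal G_\delta(\hat x)\le\epsilon$ with probability at least $1/2$.*

*(a) With either oracle, $N\ge d_x/8-1$.*

*(b) Let $d_y\ge2$ and $k=\big\lfloor10^{-7}\min\{d_y,\ K(d_x/\log d_y)\}\big\rfloor$. If $k\ge1$, then with the two-sided oracle*

$$N\ge\frac{d_y\,k}{320\log(2k)} .$$

*Part (b) remains true if every query also returns a Clarke subgradient of $f(\cdot,y)$ at $x$.*

**Proof:** See Appendix B.3. $\square$

**Remark 1.** In the instance used for (b), $f=2h-3\nu$ near $(0,0)$. Averaging the gradients of the $k$ pieces of $h$ gives a Clarke subgradient of $f$ at $(0,0)$ of norm at most $\eta/(2\sqrt k)$. So for large $k$ the pair $(0,0)$ is almost stationary, although $\|\nabla\Phi(0)\|=2\epsilon$.

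**Remark 2.** The bound is insensitive to the choice of stationarity measure for $\Phi$. In the hard instance $\Phi$ is linear on $\mathcal X$, and the proof shows that the algorithm cannot achieve even half of the available decrease $\Phi(0)-\min_{\mathcal X}\Phi$.

**Descent property in $x$-minimization.** For the upper bounds, assume A1, $\epsilon\le\eta$ and $\delta\le R$. Let $\Delta\ge\Phi(x^{(1)})-\inf_{\mathcal X}\Phi$, and set

$$T=\Big\lceil\frac{4(\Delta+2\eta\rho)}{\rho\epsilon}\Big\rceil,\qquad J=\Big\lceil\frac{256\eta^2}{\epsilon^2}\Big\rceil,\qquad M:=TJ=O\Big(\frac{(\Delta+\eta\delta)\eta^2}{\delta\epsilon^3}\Big).$$

The number $M$ of calls to Grad does not depend on the dimensions.

**Lemma 3 (Descent).** *Suppose that for every $w$, the vector $g=\mathrm{Grad}(w)$ satisfies*

$$\|\mathbb Eg-\nabla\Phi_\rho(w)\|\le\epsilon/4,\qquad\mathbb E\|g\|^2\le4\eta^2.\tag{4}$$

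*Then Algorithm 1 returns $\hat x$ with $\mathbb E\,\mathcal G_\delta(\hat x)\le\epsilon$.*

**Proof:** See Appendix C.1. $\square$

**Upper bound for a two-sided black box.** The $y$-step uses the following variant of the sampler of Gopi et al. (2022).

**Lemma 4 (Sampling from values).** *Let $V=\mathbb E_\xi V(\cdot;\xi)$ be $\lambda$-strongly concave on $\mathcal Y$, where $\lambda>0$ and every $V(\cdot;\xi)$ is $\Lambda$-Lipschitz. Let $\zeta\le1/2$ and $\Gamma=(2+\Lambda^2/\lambda+R\Lambda)/\zeta$. Then one can sample within total variation distance $\zeta$ of the law proportional to $e^V$ on $\mathcal Y$, using $O\big((1+\Lambda^2/\lambda)\log^2\Gamma\big)$ values $V(y;\xi)$ in expectation.*

**Proof:** See Appendix C.2. $\square$

**Theorem 2.** *With the two-sided oracle, Algorithm 1 achieves $\mathbb E\,\mathcal G_\delta(\hat x)\le\epsilon$. Its expected number of queries is*

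$$\widetilde O\big(M\,(d_x+d_y\,K(d_x))\big).$$

**Proof:** See Appendix C.3. $\square$

**Upper bound for a one-sided black box.** Supergradients remove the dependence on $d_y$.

**Theorem 3.** *With the one-sided oracle, Algorithm 1 achieves $\mathbb E\,\mathcal G_\delta(\hat x)\le\epsilon$. Its number of queries is*

$$O\Big(M\,\big(d_x+\tfrac{\eta^2}{\epsilon^2}\sqrt{d_x}\,K(d_x)\big)\Big).$$

**Proof:** See Appendix C.4. $\square$

**Comparison of the two settings.** Consider all problems satisfying A1 in which both sets have diameter at most $R$. Let $Q_1$ and $Q_2$ be the smallest one-sided and two-sided query budgets that guarantee $\mathcal G_\delta(\hat x)\le\epsilon$ with probability at least $1/2$.

**Corollary 1.** *Fix $\eta$, $R$, $\delta\le R$ and $\epsilon\le\eta/2$. Let $d_x\to\infty$ with $\log d_y=o(d_x)$.*

*(i) For fixed $\gamma>0$, we have $Q_1=\Theta(d_x)$ and $Q_2=\widetilde\Theta(d_x+d_y\sqrt{d_x})$.*

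*(ii) For $d_x=d_y=d$, uniformly in $\gamma\in[0,1]$, we have $Q_2=\widetilde\Theta(\min\{d^{3/2}/\gamma,\ d^2\})$ and $Q_1=\widetilde O(Q_2/\sqrt d)$.*

**Proof:** For the upper bounds, take $\Delta=\eta R$ and run Algorithm 1 with accuracy $\epsilon/4$. Stop it at four times the bound on its expected cost. By Markov's inequality, it fails with probability at most $1/4+1/4$.

Theorem 1(a) gives the lower bound on $Q_1$ in (i), and that on $Q_2$ when $d_y\le\sqrt{d_x}$. Otherwise Theorem 1(b) applies with $k=\Omega(\sqrt{d_x/\log d_y})$. In (ii) it applies with $k=\widetilde\Omega(\min\{\sqrt d/\gamma,d\})$. $\square$

## 6 Conclusion

For Lipschitz, strongly concave losses, a one-sided black box keeps the linear query complexity of the smooth theory. A two-sided black box costs a further factor of $\sqrt d$, up to logarithms, and no algorithm avoids it.

Several questions remain open. Theorem 1 does not capture the dimension-free factor $M$, so we do not claim optimal dependence on $\epsilon$, $\delta$ and $\Delta$. For $\gamma=0$, the one-sided complexity lies between $d$ and $d^{3/2}$, and our two-sided bounds need not match when $d_y\ll d_x$.

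# Appendix

## A Preliminaries

We use four standard facts.

**F1** (Ball, 1997; Ledoux, 2001). Let $v$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$. For a unit vector $u$ and $a\ge0$, we have $\mathbb P(\langle v,u\rangle\ge a)\le e^{-na^2/2}$. A $1$-Lipschitz function of $v$ has variance at most $1/(n-1)$.

**F2** (Davidson & Szarek, 2001). Let $k\le m$. With probability at least $1-2e^{-a^2/2}$, all singular values of a standard Gaussian $k\times m$ matrix lie within $\sqrt k+a$ of $\sqrt m$.

**F3** (Ledoux, 2001; Bobkov & Götze, 1999). Let $P$ be $\kappa$-strongly log-concave on a convex set. Every $1$-Lipschitz $\varphi$ satisfies $\mathbb E_Pe^{a(\varphi-\mathbb E_P\varphi)}\le e^{a^2/(2\kappa)}$ for all real $a$. Every law $Q$ satisfies $\mathrm{KL}(Q\|P)\ge\frac\kappa2\mathcal W_1(Q,P)^2$, where $\mathcal W_1$ is the Wasserstein distance.

**F4** (Flaxman et al., 2005; Lin et al., 2022). For Lipschitz $\varphi$ on $\mathbb R^{d_x}$, the average $\varphi_\mu$ is continuously differentiable, and
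$$\nabla\varphi_\mu(x)=\mathbb E\nabla\varphi(x+\mu U)=\frac{d_x}\mu\,\mathbb E[\varphi(x+\mu W)W]\ \in\ \partial_\mu\varphi(x).$$

**Lemma A1.** *Let $\varphi$ be Lipschitz.*

*(i) If $|\varphi|\le a$, then $\|\nabla\varphi_\mu\|\le a\sqrt{d_x}/\mu$.*

*(ii) If $\varphi$ is $\eta$-Lipschitz, then $\nabla\varphi_\mu$ is $(\eta\sqrt{d_x}/\mu)$-Lipschitz.*

*(iii) The estimator (3) has mean $\nabla_xf_\mu(x,y)$ and second moment at most $3\eta^2$.*

**Proof:** Part (i) follows from F4, since $\mathbb E|\langle W,u\rangle|\le d_x^{-1/2}$ for unit $u$. For (ii), apply (i) to $\varphi(\cdot+z)-\varphi$.

In (iii), the mean is given by F4. For fixed $\xi_i$, the difference quotient in (3) is an odd $\eta$-Lipschitz function of $W_i$. By F1 its second moment is at most $2\eta^2/d_x$; this is immediate when $d_x=1$. The $d_x$ independent terms thus have total variance at most $2\eta^2$, and the mean of their sum has norm at most $\eta$. $\square$

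**Lemma A2.** *Let $Z\in\mathbb R^m$ be rotationally invariant. Let $u$, with $\|u\|\le1$, be a function of $N$ adaptively chosen linear measurements of $Z$. Then $\langle Z,u\rangle^2$ is stochastically dominated by $\sum_{i\le\min\{N+1,m\}}Z_i^2$.*

**Proof:** Treat $u$ as one more measurement. Orthonormalize the directions in order, replacing a redundant direction by a new orthogonal one while any remain.

Condition on $\|Z\|$. By induction, given the answers so far, the unmeasured component of $Z$ is uniform on a sphere in the orthogonal complement, and the answers determine its radius. The law of the next answer therefore does not depend on the direction chosen. Hence the answers are jointly distributed as $Z_1,Z_2,\dots$. Since $u$ lies in the span of the measured directions, Cauchy–Schwarz completes the proof. $\square$

## B Proofs of the Lower Bounds

The queries and output of an algorithm are Borel functions of its random seed and of the previous answers, defined for all answer sequences. We condition on the seed throughout.

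### B.1 Proof of Lemma 1

We can write
$$f=\min\big\{h+\ell,\ \ 2h+\ell-3\nu-\operatorname{clip}_\nu(\ell)\big\}.$$
Both entries are $\gamma$-strongly concave in $y$, so $f$ is too. As a function of the two numbers $h$ and $\ell$, it has slope in $[1,2]$ with respect to $h$ and slope in $[0,1]$ with respect to $\ell$. Since $\ell$ is $2\epsilon$-Lipschitz, A1 holds.

We always have $f\le h+\ell$, with equality when $h\ge4\nu$. This gives the formula for $\Phi$. If $|\ell|\le\nu$ and $h\le2\nu$, the bracket in (2) equals $3\nu+\ell-h$, and so $f=2h-3\nu$. $\square$

### B.2 Proof of Lemma 2

Let $\mathcal T$ record, for each query, the value of $H$ and the smallest index attaining it. Let $A$ be the matrix with rows $a_i$. Let $\bar A=\mathbb E[A\mid\mathcal T]$, with rows $\bar a_i$.

*Step 1: the rows are independent given $\mathcal T$.* Suppose that, given the answers so far, the rows are independent with laws $P_1,\dots,P_k$. Let $y$ be the next query and $Z_l=\langle a_l,y\rangle$. For Borel sets $E_l$, consider the event that the answer lies in $\{i\}\times dz$ and $a_l\in E_l$ for all $l$. By Fubini's theorem, its probability is

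$$P_i(Z_i\in dz,\,E_i)\prod_{l<i}P_l(Z_l>z,\,E_l)\prod_{l>i}P_l(Z_l\ge z,\,E_l).$$

So the conditional law after this answer is again a product, and the claim follows by induction.

For $i\ne l$ we obtain $\mathbb E\langle\bar a_i,\bar a_l\rangle=\mathbb E\langle a_i,a_l\rangle=0$. Therefore

$$\mathbb E\Big\|\sum_i\bar a_i\Big\|^2=\mathbb E\|\bar A\|_F^2.\tag{5}$$

*Step 2: the posterior mean is small.* Let $u(\mathcal T)=\bar A/\|\bar A\|_F$, with $u=0$ when $\bar A=0$. Choose a Borel version with $\|u\|_F\le1$ on all sequences of $N$ index–value pairs. Since $\|\bar A\|_F=\mathbb E[\langle A,u(\mathcal T)\rangle\mid\mathcal T]$, we have
$$\mathbb E\|\bar A\|_F^2\le\mathbb E\langle A,u(\mathcal T)\rangle^2 .$$

For a fixed sequence $\iota\in\{1,\dots,k\}^N$, let $\mathcal T_\iota$ be the transcript obtained by answering the $j$th query with $(\iota_j,\langle a_{\iota_j},y_j\rangle)$, whether or not $\iota_j$ attains the minimum. These answers are $N$ adaptive linear measurements of $A$. By Lemma A2,
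$$\mathbb E\exp\big(\langle A,u(\mathcal T_\iota)\rangle^2/4\big)\le\mathbb E\exp(\chi^2_{N+1}/4)=2^{(N+1)/2}\le2^N.$$
The true transcript always equals one of the $k^N$ transcripts $\mathcal T_\iota$. Jensen's inequality gives

$$\mathbb E\|\bar A\|_F^2\le4\log\sum_\iota\mathbb E\exp\big(\langle A,u(\mathcal T_\iota)\rangle^2/4\big)\le4N\log(2k).\tag{6}$$

*Step 3: a good query forces a large posterior mean.* Both $y_j$ and $H(y_j)$ are determined by $\mathcal T$. Conditioning the inequality $\langle a_i,y_j\rangle\ge H(y_j)$ on $\mathcal T$ and summing over $i$ gives $\langle\sum_i\bar a_i,y_j\rangle\ge kH(y_j)$. The event in the lemma therefore implies $\|\sum_i\bar a_i\|>k\theta$. Now apply Markov's inequality with (5) and (6). $\square$

### B.3 Proof of Theorem 1

Draw $v$ uniformly from the unit sphere. In both parts, $\Phi$ equals $\ell$ plus a constant, so $\partial_\delta\Phi(x)=\{2\epsilon v\}$ on $\mathcal X$. If $\mathcal G_\delta(\hat x)\le\epsilon$, then $\hat x$ is a boundary point whose angle with $-v$ is at most $\pi/6$. Thus success implies

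$$\langle v,\hat x\rangle\le-\delta/4.\tag{7}$$

**Part (a).** Take $f(x,y)=\ell(x)-\frac\gamma2\|y\|^2$, with supergradient $-\gamma y$. This loss satisfies A1, and each query gives one linear measurement of $v$. By Lemma A2, $\mathbb E\langle v,\hat x\rangle^2\le\frac{\delta^2}4\cdot\frac{N+1}{d_x}$. So (7) has probability at most $4(N+1)/d_x$, which must be at least $1/2$.

**Part (b).** Suppose instead that $N<d_yk/(320\log(2k))$. Since $k\ge1$ forces $d_y\ge10^7$, we may assume $N\ge1$.

*The instance.* Draw $A$ as in Lemma 2, independently of $v$. Define $f$ by (2) with

$$p=\frac\eta{12\sqrt k},\qquad\gamma'=\max\Big\{\gamma,\frac{2p}R\Big\},\qquad\nu=\frac{p^2}{8\gamma'},\qquad h(y)=\frac{\eta\,H(y)}{6\sqrt{d_y}}-\frac{\gamma'}2\|y\|^2 .$$

These formulas make sense for all $(x,y)$, and we allow queries anywhere. The choice of $k$ gives

$$\nu=\min\Big\{\frac{\eta^2}{1152\,\gamma k},\ \frac{\eta R}{192\sqrt k}\Big\}\ge10\,\epsilon\delta\sqrt{\frac{\log d_y}{d_x}}.\tag{8}$$

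*Validity.* Let $\mathcal E$ be the event that all singular values of $A$ lie in $[\frac12\sqrt{d_y},\frac32\sqrt{d_y}]$. As $k\le d_y/16$, F2 gives $\mathbb P(\mathcal E)\ge1-2e^{-d_y/32}\ge0.99$.

On $\mathcal E$, each of the two terms of $h$ is $(\eta/4)$-Lipschitz on $\mathcal Y$. Also, the system $Ay=\mathbf 1$ has a solution of norm at most $2\sqrt{k/d_y}$. Normalizing it gives a unit vector $u$ with $H(u)\ge\frac12\sqrt{d_y/k}$. The point $(p/\gamma')u$ lies in $\mathcal Y$, and
$$h\big((p/\gamma')u\big)\ge\frac{p^2}{2\gamma'}=4\nu .$$
So Lemma 1 applies on $\mathcal E$.

*A reference run.* Run the algorithm on $f_0(x,y)=2h(y)-3\nu$, returning zero as the $x$-subgradient. The queries $(x_j,y_j)$ and the output $\hat x_0$ of this run are independent of $v$. We bound the probabilities of three events.

1. *Some query has $h(y_j)>2\nu$.* Put $\theta=\sqrt{d_y/(8k)}$. If $H(y)\le\theta\|y\|$, then
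$$h(y)\le\frac p{\sqrt2}\|y\|-\frac{\gamma'}2\|y\|^2\le\frac{p^2}{4\gamma'}=2\nu .$$
Each value of $f_0$ is computed from one value of $H$. By Lemma 2, the probability is at most $32N\log(2k)/(d_yk)\le0.1$.

2. *Some query has $|\ell(x_j)|\ge\nu$.* By (8), this requires $v$ to have inner product at least $2.5\sqrt{\log d_y/d_x}$, in absolute value, with the direction of $x_j$. By F1 and $N\le d_y^2$, the probability is at most $2Nd_y^{-3}\le0.01$.

3. *The output $\hat x_0$ satisfies (7).* By F1, the probability is at most $e^{-d_x/8}\le0.01$.

*The real run.* Outside the first two events, Lemma 1 shows that $f(\cdot,y_j)=f_0(\cdot,y_j)$ near $x_j$ for every $j$. Values and $x$-subgradients therefore agree, and by induction the run on $f$ coincides with the reference run. Hence the run on $f$ satisfies (7) with probability at most $0.12$.

Conditionally on $\mathcal E$, this probability is at most $0.12/0.99<1/2$. Averaging over the seed, some fixed $(A,v)$ with $A\in\mathcal E$ gives a loss satisfying A1 on which the algorithm succeeds with probability below $1/2$. This is a contradiction. $\square$

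## C Proofs of the Upper Bounds

### C.1 Proof of Lemma 3

Fix an epoch, and write $x=x^{(t)}$ and $\hat x^{(t)}=x+\hat u$. Since $S$ is convex and contains $0$, all $z_j$ and $w_j$ lie in $x+S\subseteq\mathcal X$. Put $\chi_t=-\langle\hat g,\hat u\rangle/\rho\ge0$.

*The candidate.* The set $\mathcal X-x$ meets the interior of $B(\rho)$, so the normal cone of $S$ is the sum of the two normal cones. Optimality of $\hat u$ thus gives $\hat g+n+\lambda\hat u=0$ for some $n\in N_{\mathcal X}(\hat x^{(t)})$ and $\lambda\ge0$, with $\lambda=0$ unless $\|\hat u\|=\rho$. Since $\langle n,\hat u\rangle\ge0$, we get $\lambda\|\hat u\|^2\le\rho\chi_t$. Hence $\|\hat g+n\|=\lambda\|\hat u\|\le\chi_t$.

Each $w_j$ is within $2\rho$ of $\hat x^{(t)}$. By F4, $\bar g=\frac1J\sum_j\nabla\Phi_\rho(w_j)$ belongs to $\partial_\delta\Phi(\hat x^{(t)})$. Split $\hat g-\bar g$ into conditional biases and martingale differences. Then (4) gives $\mathbb E\|\hat g-\bar g\|\le\epsilon/4+2\eta/\sqrt J\le3\epsilon/8$. Therefore

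$$\mathbb E\,\mathcal G_\delta(\hat x^{(t)})\le\mathbb E\chi_t+3\epsilon/8.\tag{9}$$

*The descent.* Let $\alpha=\rho/(2\eta\sqrt J)$. Sum the inequalities $\|u_{j+1}-\hat u\|^2\le\|u_j-\alpha g_j-\hat u\|^2$ over $j$. On every sample path this gives
$$\sum_j\langle g_j,u_j-\hat u\rangle\le\frac{\rho^2}{2\alpha}+\frac\alpha2\sum_j\|g_j\|^2 .$$
The right side has mean at most $2\eta\rho\sqrt J$. Because $w_j$ is uniform on $[z_{j-1},z_j]$,

$$\mathbb E\big[\Phi_\rho(x^{(t+1)})-\Phi_\rho(x^{(t)})\big]=\frac1J\sum_j\mathbb E\langle\nabla\Phi_\rho(w_j),u_j\rangle\le\frac1J\sum_j\mathbb E\langle g_j,u_j\rangle+\frac{\rho\epsilon}4\le-\rho\,\mathbb E\chi_t+\frac{3\rho\epsilon}8 .$$

Sum over $t$ and use $|\Phi_\rho-\Phi|\le\eta\rho$. This yields
$$\frac1T\sum_t\mathbb E\chi_t\le\frac{\Delta+2\eta\rho}{\rho T}+\frac{3\epsilon}8\le\frac{5\epsilon}8 .$$
Together with (9), this proves the lemma. $\square$

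### C.2 Proof of Lemma 4

Here and in C.3, we work in the affine hull of $\mathcal Y$. Let $\pi\propto e^V$ be the target. Put $p=C\log\Gamma$ for a large absolute constant $C$, and put $\sigma^2=1/(2p\Lambda^2)$. Let $P_z$ be $\mathcal N(z,\sigma^2I)$ conditioned on $\mathcal Y$, and let $\Pi_z\propto e^VP_z$. Sampling from $P_z$ uses no queries.

*The ideal chain.* From $y$, draw $z\sim\mathcal N(y,\sigma^2I)$ and then a new point from $\Pi_z$. This is a Gibbs sampler, so it preserves $\pi$.

Each $\Pi_z$ is $(\lambda+\sigma^{-2})$-strongly log-concave. Write $m_z$ for its mean, and let $w=\mathcal W_1(\Pi_z,\Pi_{z'})$. By F3,

$$(\lambda+\sigma^{-2})w^2\le\mathrm{KL}(\Pi_z\|\Pi_{z'})+\mathrm{KL}(\Pi_{z'}\|\Pi_z)=\frac{\langle z-z',m_z-m_{z'}\rangle}{\sigma^2}\le\frac{\|z-z'\|\,w}{\sigma^2}.$$

Coupling two chains through the same Gaussian increment now shows that each step contracts $\mathcal W_1$ by the factor $(1+\lambda\sigma^2)^{-1}$.

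For the last step, use $\mathrm{TV}(\mathcal N(y,\sigma^2I),\mathcal N(y',\sigma^2I))\le\|y-y'\|/(2\sigma)$. From any starting point, the chain is then within total variation distance $\zeta/2$ of $\pi$ after

$$n=1+\Big\lceil\Big(1+\frac1{\lambda\sigma^2}\Big)\log\Big(1+\frac R{\sigma\zeta}\Big)\Big\rceil=O\big((1+\Lambda^2/\lambda)\,p^2\big)$$

steps.

*Implementing one step.* Given $z$, draw a reference point $y_0\sim P_z$. Then repeat the following until a proposal is accepted. Draw $y\sim P_z$, a count $I\sim\mathrm{Poisson}(2)$ and fresh samples $\xi_1,\dots,\xi_I$. With $D_\xi=V(y;\xi)-V(y_0;\xi)$, accept $y$ with probability
$$\prod_{i\le I}\frac{1+\operatorname{clip}_1(D_{\xi_i})}2 .$$

Let $D=\mathbb E_\xi D_\xi$ and $\bar D=\mathbb E_\xi\operatorname{clip}_1(D_\xi)$. By the Poisson generating function, the acceptance probability given $y$ and $y_0$ is $e^{\bar D-1}\ge e^{-2}$. One step thus uses at most $4e^2$ queries in expectation. Given $y_0$, its output has law proportional to $e^{\bar D}P_z$, whereas $\Pi_z\propto e^DP_z$.

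*The error of one step.* For nonnegative functions $a$ and $b$, the normalized densities are within total variation distance $\int|a-b|\big/\int b$. Since $e^{\bar D}\ge e^{-1}$, the error is at most $e\,\mathbb E|e^D-e^{\bar D}|$, where $y$ and $y_0$ are independent draws from $P_z$. By $\bar D\le1$ and Jensen's inequality,

$$|e^D-e^{\bar D}|\le e\,\mathbb E_\xi\big[e^{(|D_\xi|-1)_+}-1\big]\le\mathbb E_\xi\big[e^{|D_\xi|}\mathbf 1\{|D_\xi|>1\}\big]\le e^{1-p}\,\mathbb E_\xi e^{p|D_\xi|}.$$

For each fixed $\xi$, F3 applied to $P_z$ gives $\mathbb E\,e^{p|D_\xi|}\le2e^{p^2\Lambda^2\sigma^2}=2e^{p/2}$. The error per step is therefore at most $2e^{2-p/2}$, uniformly in $z$. For large $C$, the total error over $n$ steps is at most $\zeta/2$. $\square$

### C.3 Proof of Theorem 2

We verify (4). The second-moment bound follows from Lemma A1(iii).

*The soft maximum.* Define
$$\Psi(x)=\tau\log\Big(\frac1{\operatorname{vol}\mathcal Y}\int_{\mathcal Y}e^{\tilde f(x,y)/\tau}dy\Big).$$
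This function is $\eta$-Lipschitz, and $\Psi\le\Phi$. Let $y^*$ maximize $\tilde f(x,\cdot)$, and put $\theta=s/(4\eta R)$. The set $(1-\theta)y^*+\theta\mathcal Y$ has relative volume at least $\theta^{d_y}$. On it, $\tilde f\ge\Phi-s/2-2\eta\theta R=\Phi-s$. Since $\tau d_y\log(1/\theta)=s$, we conclude that

$$|\Psi-\Phi|\le2s.\tag{10}$$

By the theorems of Rademacher and Fubini, for almost every $x$ the gradient $\nabla_xf(x,y)$ exists for almost every $y$. At such $x$, dominated convergence gives

$$\nabla\Psi(x)=\int\nabla_xf(x,y)\,\pi_x(dy).\tag{11}$$

*The bias.* Condition on $x'$. Given $\hat y$, the output $g$ has mean $\nabla_xf_\mu(x',\hat y)$, whose norm is at most $\eta$. So $\mathbb E[g\mid x']$ is within $2\eta\zeta$ of
$$\mathbb E_U\int\nabla_xf(x'+\mu U,y)\,\pi_{x'}(dy).$$

The density of $\pi_{x'+\mu U}$ with respect to $\pi_{x'}$ is at least $e^{-2\eta\mu/\tau}=e^{-\zeta}$. These two laws are therefore within total variation distance $\zeta$. Replacing $\pi_{x'}$ by $\pi_{x'+\mu U}$ costs another $2\eta\zeta$, and by (11) the result is $\nabla\Psi_\mu(x')$. Averaging over $x'$,
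$$\|\mathbb Eg-\nabla(\Psi_\mu)_\rho(w)\|\le4\eta\zeta=\epsilon/16 .$$

By (10) and $\eta\mu\le s$, we have $|\Psi_\mu-\Phi|\le3s$. Lemma A1(i) gives
$$\|\nabla(\Psi_\mu)_\rho(w)-\nabla\Phi_\rho(w)\|\le3s\sqrt{d_x}/\rho=3\epsilon/16 .$$
This proves (4), so Lemma 3 applies.

*The cost.* Apply Lemma 4 to $V=\tilde f(x',\cdot)/\tau$, with $\Lambda=2\eta/\tau$ and $\lambda=\tilde\gamma/\tau$. Since $\eta^2/(\tilde\gamma s)=O(K(d_x))$,
$$\frac{\Lambda^2}\lambda=\frac{4\eta^2}{\tilde\gamma s}\,d_y\log\frac{4\eta R}s=\widetilde O\big(d_yK(d_x)\big).$$
The estimator (3) adds $2d_x$ queries, and Grad is called $M$ times. $\square$

### C.4 Proof of Theorem 3

Again only the bias in (4) needs proof. Let $F=\tilde f_\mu$ and $\Psi(x)=\max_{y\in\mathcal Y}F(x,y)$. Then $\Psi$ is $\eta$-Lipschitz, and $|\Psi-\Phi|\le\eta\mu+s/2\le2s$. By Lemma A1(i),

$$\|\nabla\Psi_\rho-\nabla\Phi_\rho\|\le\epsilon/8.\tag{12}$$

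*The bias.* By Lemma A1(ii) and $\mu\le\rho$, both $\nabla_xF(\cdot,y)$ and $\nabla\Psi_\rho$ are $L$-Lipschitz. For any fixed unit vector $u$ and any $a>0$,

$$\begin{aligned}a\langle\nabla_xF(x',\hat y),u\rangle&\le F(x'+au,\hat y)-F(x',\hat y)+\tfrac L2a^2\\&\le\Psi(x'+au)-\Psi(x')+\big(\Psi(x')-F(x',\hat y)\big)+\tfrac L2a^2 .\end{aligned}$$

Take expectations over $x'=w+\rho U$ and $\hat y$, using Lemma A1(iii):

$$a\langle\mathbb Eg,u\rangle\le\Psi_\rho(w+au)-\Psi_\rho(w)+\omega+\tfrac L2a^2\le a\langle\nabla\Psi_\rho(w),u\rangle+\omega+La^2 .$$

Choose $a=\sqrt{\omega/L}$ and maximize over $u$. This gives $\|\mathbb Eg-\nabla\Psi_\rho(w)\|\le2\sqrt{\omega L}=\epsilon/8$. With (12), this proves (4), so Lemma 3 applies.

*The cost.* One query at $(x'+\mu U,y)$, together with the known gradient of the regularizer, gives an unbiased supergradient of $F(x',\cdot)$ of norm at most $2\eta$. For a $\tilde\gamma$-strongly concave objective, $n$ projected steps of sizes $2/(\tilde\gamma(j+1))$ with weighted averaging then have expected suboptimality at most $8\eta^2/(\tilde\gamma(n+1))$ (Lacoste-Julien et al., 2012). Since $L=\eta^2\sqrt{d_x}/s$, it suffices to take

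$$n=\Big\lceil\frac{8\eta^2}{\tilde\gamma\omega}\Big\rceil=O\Big(1+\frac{\eta^2}{\epsilon^2}\sqrt{d_x}\,K(d_x)\Big).$$

Adding the $2d_x$ queries of (3) and multiplying by $M$ completes the proof. $\square$
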